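# Private Sketches Cannot Count Distinct Elements Under Person-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private sketch is a streaming algorithm whose entire memory is differentially private. Such sketches count distinct elements accurately when each person holds one item. Knop and Steinke showed that a trusted curator can count accurately with no bound on the number of items per person. We prove that these two guarantees cannot be combined.

A sketch that protects people holding up to $\ell$ items has error $\Omega(\min\{n,\sqrt{n\ell}/\varepsilon\})$ on streams of $n$ records. This holds even with unlimited memory, and even if every person in the stream has just one record. The bound is tight up to a factor of $\sqrt{\log(1/\delta)}$. When $\ell$ is unbounded, the best approximation ratio is $\varepsilon^{-\Theta(1)}$. In that case we also determine which additive statistics of the item frequencies can be estimated with vanishing relative error: exactly the linear combinations of the first two frequency moments.

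## 1 Introduction

Distinct elements are usually counted with a sketch, a summary that is updated as records arrive. For example, a service may receive records of the form "person $i$ visited website $x$" and want the number of websites visited. Sketches are stored for long periods and may be shared, stolen, or subpoenaed. One therefore wants the sketch itself to satisfy differential privacy (DP) [DMNS06]. This is the goal of pan-privacy [DNPRY10], and it is achievable when each person holds a single item.

In practice one person may hold any number of items. Knop and Steinke [KS23] showed that this costs a trusted curator very little. Their algorithm is private on all datasets. If nobody happens to hold more than $\ell_*$ items, its error is $O(\ell_*/\varepsilon)$ up to a logarithmic factor.

Their algorithm limits each person's contribution, which requires knowing what that person has already contributed. A private sketch cannot even store whether a person has appeared. We ask whether some other method can adapt to the actual contributions.

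Formally, a *stream* $\sigma$ has $N$ steps. Each step carries either a record $(i,x)\in[N]\times[N]$ or a blank $\bot$. Records may repeat. Let $u_i$ be the set of items in the records of person $i$. The quantity to estimate is
$$\mathrm{DC}(\sigma):=\Big|\bigcup_i u_i\Big|.$$

A *sketch* consists of a random initial state, a randomized update rule that may depend on the time, and a rule that computes an estimate from the final state. States are finite strings of any length. The state is the whole memory, including any hash functions.

Two streams are *neighboring* if they become identical when the records of one person are replaced by blanks. A sketch is *$(\varepsilon,\delta)$-private with cap $\ell$* if, at each time, its states on two neighboring streams are $(\varepsilon,\delta)$-indistinguishable, provided that $|u_i|\le\ell$ for all $i$ in both streams. The setting of [KS23] is $\ell=\infty$.

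We ask for accuracy only on the easiest inputs. A stream is *$n$-simple* if it has at most $n$ records and nobody has more than one.

### 1.1 Our Contributions

All our lower bounds assume
$$N\ge n^9\qquad\text{and}\qquad 0\le\delta\le n^{-50}.\tag{1}$$
We have not optimized these exponents. The upper bounds hold for every $N$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1.1 (Optimal Error of a Private Sketch).** *Let $0<\varepsilon\le1$ and $n\ge C$, and let $\ell\in\mathbb N\cup\{\infty\}$ satisfy $\ell\ge C\varepsilon^2$.*

- ***Lower bound:*** *For every sketch that is $(\varepsilon,\delta)$-private with cap $\ell$, there is an $n$-simple stream on which, with probability greater than $1/3$, its error is at least*
$$c\cdot\min\{n,\ \sqrt{n\ell}/\varepsilon\}.$$
- ***Upper bound:*** *For every $\delta\in(0,\frac12)$, there is a sketch that is $(\varepsilon,\delta)$-private with cap $\ell$ and whose error on each $n$-simple stream is, with probability at least $2/3$, at most*
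$$C\cdot\min\{n,\ \sqrt{n\ell\log(1/\delta)}/\varepsilon\}.$$

The upper bound is the known single-item sketch combined with composition. The new part is the lower bound, which says that essentially nothing does better. A sketch must pay for the largest contribution that it protects, even if no such contribution occurs. With no cap, its error is $\Omega(n)$ on streams where the algorithm of [KS23] has error $\tilde O(1/\varepsilon)$. Previous lower bounds for pan-private distinct counting grow only as $\sqrt n$.

**Multiplicative approximation.** One might settle for an estimate within a fixed constant factor. For small $\varepsilon$, this is also impossible.

**Theorem 1.2 (Approximation Ratio Without a Cap).** *Let $\ell=\infty$ and $0<\varepsilon\le c$. Consider tests that must be correct with probability $2/3$ on $n$-simple streams.*

- ***Lower bound:*** *If $n$ is large enough in terms of $\varepsilon$, no $(\varepsilon,\delta)$-private sketch distinguishes $\mathrm{DC}\le C\sqrt\varepsilon\,n$ from $\mathrm{DC}\ge n/20$.*
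- ***Upper bound:*** *For every $F\ge1$, some $(\varepsilon,0)$-private sketch distinguishes $\mathrm{DC}\le F$ from $\mathrm{DC}\ge CF/\varepsilon^2$.*

The best ratio for this decision problem thus lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-2})$, however much data there is. We do not determine the exponent.

**What can be estimated.** Let $n_x$ be the number of people who hold item $x$. For a function $g$, define $F_g:=\sum_x g(n_x)$. Examples are the distinct count, the frequency moments $F_p=\sum_xn_x^p$, and the number of items held by at least $k$ people. The next theorem classifies these statistics.

**Theorem 1.3 (Exactly Two Moments Can Be Estimated).** *Let $\ell=\infty$ and fix any $\varepsilon>0$. Let $g:\{0,1,2,\dots\}\to[0,\infty)$ have $g(0)=0$ and at most polynomial growth.*

- ***Upper bound:*** *If $g(j)=aj+bj^2$ for some $a,b$, then some $(\varepsilon,0)$-private sketch estimates $F_g$ within $O_{\varepsilon,g}(n^{-1/8})\cdot(n+F_g)$, with probability at least $2/3$, on each $n$-simple stream.*
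- ***Lower bound:*** *Otherwise there is $\alpha>0$ such that, for all large $n$, every $(\varepsilon,\delta)$-private sketch errs by more than $\alpha(n+F_g)$, with probability greater than $1/3$, on some $n$-simple stream.*

In particular, $F_p$ can be estimated in this sense if and only if $p\in\{1,2\}$.

The upper bound uses Algorithm 1. Each person starts with one slightly biased coin, which that person's first record moves into a table. Later records move only fair coins. The sketch therefore limits contributions without learning who has contributed.

> **Algorithm 1: Second Moment Sketch** (width $m$, privacy parameter $\varepsilon$)
>
> **Initialize:**
> 1. Draw random functions $h:[N]\to[m]$ and $s:[N]\to\{\pm1\}$.
> 2. For each $i\in[N]$, draw a uniform row $b_i\in\{\pm1\}^m$ and a coin $\tau_i\in\{\pm1\}$ with mean $\beta=\tanh(\varepsilon/4)$.
> 3. Draw $z\in\mathbb Z^m$ with probability proportional to $e^{-\varepsilon\|z\|_1/(4m)}$. Store $o=z-\sum_ib_i$ and erase $z$.
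>
> **On record $(i,x)$:** Set $b_{i,h(x)}\gets s(x)\tau_i$. Replace $\tau_i$ by a fresh uniform sign.
>
> **Output:** $y=o+\sum_ib_i$.

**Idea of the lower bounds.** Feed the sketch a random stream in which item $x$ arrives at rate $\lambda_x$, and consider an observer's posterior on the past arrivals of $x$. In the single-item sketch of [DNPRY10], a new record of $x$ moves this posterior by about $\varepsilon$, for every $x$. We show that with no cap, the squares of these movements *sum over all items* to $O(\varepsilon^2)$.

The reason is that the arriving person might already have flooded the sketch with random items. After a long flood, one more record hardly changes any posterior. By privacy, the flooded and unflooded states differ by $O(\varepsilon^2)$ in KL divergence, and all items share this budget.

The state can still know a great deal about single arrivals, as it does in Algorithm 1. However, a fourth-moment estimate and a chaining argument show that it knows very little about pairs of arrivals of one item. For $\varepsilon\le1$, the acceptance probability $G(\lambda)$ of any test then satisfies
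$$\sum_x\lambda_x\,|\partial_x^3G(\lambda)|=O(\varepsilon),$$
regardless of the number of items. Hence two distributions of rates with the same first two moments look alike.

**Scope.** The lower bounds concern information-theoretic privacy and sketches that are updated one record at a time. They do not apply if all of a person's data arrives in one atomic update, or if part of the memory is secret. Appendix B shows that a small secret memory suffices for accurate counting. The private sketches in our upper bounds are not optimized for memory.

Theorems 1.1–1.3 are proved in Appendix A.

## 2 Related Work

Dwork, Naor, Pitassi, Rothblum, and Yekhanin [DNPRY10] introduced pan-privacy. Their method counts distinct elements over a universe of size $n$ with error $O(\sqrt n/\varepsilon)$. Mir, Muthukrishnan, Nikolov, and Wright [MMNW11] proved an $\Omega(\sqrt n)$ lower bound by a reconstruction attack. Balcer, Cheu, Joseph, and Mao [BCJM21] strengthened it to $\Omega(\sqrt{n/\varepsilon})$. These papers protect either one event or all occurrences of one item. The latter is called user-level privacy, but there the users are the items being counted. In our setting, people and items are different objects.

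Pagh and Stausholm [PS21] and Hehir, Ting, and Cormode [HTC23] gave compact private sketches for one item per person. Smith, Song, and Thakurta [SST20] and Dickens, Thaler, and Ting [DTT22] proved privacy for classical sketches whose hash functions are secret. Desfontaines, Lochbihler, and Basin [DLB19] proved an impossibility result for sketches with certain merging properties. We make no structural assumption on the sketch.

With a trusted curator, person-level distinct counting was studied in [DFYTM22, FDY22, KS23]. Epasto, Lyu, and Manurangsi [ELM26] showed that limiting contributions can require a large secret memory under continual release. Our obstruction arises for a single release, and no amount of exposed memory removes it.

Chen, Ghazi, Kumar, and Manurangsi [CGKM21] proved an $\Omega(n)$ lower bound for non-interactive local protocols. Such a protocol is a special kind of private sketch, with one message per person that each new record overwrites. A general sketch can correlate the noise of different people, as Algorithm 1 does, and can read its state when updating.

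We borrow two proof ideas. Moment matching for random item frequencies comes from support size estimation [RRSS09, WY19] and is also used in [CGKM21]. The dyadic decomposition in Lemma A.5 follows the approach of Peligrad and Utev [PU05] to sums of dependent variables. Algorithm 1 builds on the second-moment sketches of [AMS99, CCF02].

## 3 Technical Background on Differential Privacy

**Definition 3.1 (Indistinguishability).** Distributions $P,Q$ are $(\varepsilon,\delta)$-indistinguishable, written $P\approx_{\varepsilon,\delta}Q$, if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

In that case, every function $\chi$ with values in $[0,B]$ satisfies
$$\mathbb E_P\chi\le e^\varepsilon\,\mathbb E_Q\chi+B\delta.\tag{2}$$

Our neighboring relation allows one person's records to be replaced. Privacy under addition or removal implies it with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$. A model with no clock is the special case of sketches that ignore blanks, as all our algorithms do.

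Pan-privacy asks that one state and the final output be jointly private. This is a stronger requirement, so our lower bounds apply to it.

We use the following known results.

**Lemma 3.2 ([KOV15, BS16]).** *If $P\approx_{\varepsilon,\delta}Q$, there are $P',Q'$ within total variation distance $\delta$ of $P,Q$ respectively such that $P'\approx_{\varepsilon,0}Q'$. Any such pair has $\mathrm{KL}(P'\|Q')\le\varepsilon^2/2$.*

**Lemma 3.3 (Advanced Composition [DRV10]).** *Let $\varepsilon\le1$, $0<\delta<\frac12$, and $\varepsilon_0\le c\varepsilon/\sqrt{k\log(1/\delta)}$. If $P_j\approx_{\varepsilon_0,0}Q_j$ for all $j\in[k]$, then $\prod_jP_j\approx_{\varepsilon,\delta}\prod_jQ_j$.*

Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The next lemma is Burkholder's inequality followed by Minkowski's inequality.

**Lemma 3.4 ([Bur73]).** *Martingale differences $D_1,\dots,D_k$ satisfy $\|\sum_jD_j\|_4^2\le C\sum_j\|D_j\|_4^2$.*

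Finally, let $H(\pi,\pi')=\sum_a(\sqrt{\pi(a)}-\sqrt{\pi'(a)})^2$ be the squared Hellinger distance. Its square root is a metric, and $H\le\min\{2,\|\pi-\pi'\|_1,\mathrm{KL}(\pi\|\pi')\}$. By Cauchy–Schwarz, every function $M$ satisfies
$$(\mathbb E_\pi M-\mathbb E_{\pi'}M)^2\le2H(\pi,\pi')\,(\mathbb E_\pi M^2+\mathbb E_{\pi'}M^2).\tag{3}$$

## References

- [AMS99] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- [BCJM21] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. *SODA*, 2021.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- [Bur73] D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- [CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
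- [CGKM21] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. *ITCS*, 2021.
- [DFYTM22] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: instance-optimal truncation for differentially private query evaluation with foreign keys. *SIGMOD*, 2022.
- [DLB19] D. Desfontaines, A. Lochbihler, D. Basin. Cardinality estimators do not preserve privacy. *PoPETs*, 2019.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [DNPRY10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming algorithms. *ICS*, 2010.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- [DTT22] C. Dickens, J. Thaler, D. Ting. Order-invariant cardinality estimators are differentially private. *NeurIPS*, 2022.
- [ELM26] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.
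- [FDY22] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.
- [HTC23] J. Hehir, D. Ting, G. Cormode. Sketch-flip-merge: mergeable sketches for private distinct counting. *ICML*, 2023.
- [KOV15] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- [KS23] A. Knop, T. Steinke. Counting distinct elements under person-level differential privacy. *NeurIPS*, 2023. arXiv:2308.12947.
- [MMNW11] D. Mir, S. Muthukrishnan, A. Nikolov, R. Wright. Pan-private algorithms via statistics on sketches. *PODS*, 2011. See also arXiv:1009.1544.
- [PS21] R. Pagh, N. Stausholm. Efficient differentially private $F_0$ linear sketching. *ICDT*, 2021.
- [PU05] M. Peligrad, S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.*, 2005.
- [RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
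- [SST20] A. Smith, S. Song, A. Thakurta. The Flajolet-Martin sketch itself preserves differential privacy: private counting with minimal space. *NeurIPS*, 2020.
- [WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Proofs

We write $a\lesssim b$ if $a\le Ce^{C\varepsilon}b$ for an absolute constant $C$.

**Lemma A.1 (Chain Rule).** *Let $P\approx_{\varepsilon,\delta}Q$ be laws of a tuple $(Z,X_1,\dots,X_U)$. Let $P_x(w)$ and $Q_x(w)$ be the conditional laws of $X_x$ given $(Z,X_1,\dots,X_{x-1})=w$, defined arbitrarily on null events. Then*
$$\sum_x\mathbb E_{w\sim P}\,H(P_x(w),Q_x(w))\lesssim\varepsilon^2+U\delta.$$

*Proof.* Take $P',Q'$ from Lemma 3.2. Pointwise,
$$H(P_x,Q_x)\le3H(P_x,P'_x)+3H(P'_x,Q'_x)+3H(Q'_x,Q_x).$$
We have $\mathbb E_P\|P_x-P'_x\|_1\le2\|P-P'\|_1\le4\delta$, which bounds the first term. The same bound holds for the third term under $Q$, and (2) transfers it to $P$. The mean of the second term changes by $O(\delta)$ when $P$ is replaced by $P'$. Finally, the chain rule for KL divergence gives $\sum_x\mathbb E_{P'}H(P'_x,Q'_x)\le\mathrm{KL}(P'\|Q')\le\varepsilon^2/2$. ∎

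**The random stream.** Fix a sketch that is $(\varepsilon,\delta)$-private with cap $\ell$. Assume (1), $n\ge4$, and $\varepsilon\ge1/n$. Let
$$U\le n,\qquad T=n^5,\qquad R=n^4,\qquad\Lambda=\min\{n,\,4+1/\varepsilon\},$$
and fix rates $\lambda\in[1/n,\Lambda]^U$.

Let $X\in\{0,1\}^{T\times U}$ have independent entries with $\mathbb EX_{t,x}=\lambda_x/T$. The *action* $a_t$ of person $t$ is $x$ if row $t$ contains exactly one 1 and it lies in column $x$. Otherwise $a_t=\bot$.

Divide the first $TR\le N$ steps into $T$ blocks of length $R$, and draw $k\in[R]^T$ uniformly. Step $k_t$ of block $t$ carries the record $(t,a_t)$, or a blank if $a_t=\bot$. All other steps are blank. Let $Z_t^-$ and $Z_t$ be the states just before and just after that step, each paired with the vector $k$. Let $Z_0$ be the initial state paired with $k$.

For an item $x$, which we usually omit from the notation, let $X_{<x}$ be the first $x-1$ columns of $X$. Put
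$$q=\lambda_x/T,\qquad\xi_t=X_{t,x},\qquad\zeta_t=\xi_t-q,\qquad W_t=(Z_t,X_{<x}),\qquad W_t^-=(Z_t^-,X_{<x}).$$
For $0\le s<t\le T$, put
$$M_{s,t}=\sum_{r=s+1}^t\zeta_r,\qquad v_{s,t}=q(t-s),\qquad\mu_{s,t}=\mathbb E[M_{s,t}\mid W_t],\qquad\mu^-_{s,t}=\mathbb E[M_{s,t}\mid W_t^-].$$
Note that $n^{-6}\le q\le\frac12$, $|M_{s,t}|\le T$, and $\mathbb EM_{s,t}^2\le v_{s,t}$. For every bounded random variable $Y$,
$$\mathbb E[Y\zeta_t]=q(1-q)\big(\mathbb E[Y\mid\xi_t=1]-\mathbb E[Y\mid\xi_t=0]\big).\tag{4}$$

The entries of $X$ are independent, and the state is the sketch's only memory. This gives three facts, which we call the *Markov property*:

- Given $W_t$, the bits $\xi_1,\dots,\xi_t$ and the earlier $W$'s are independent of the later bits and $W$'s.
- Given $W_t^-$, the bits $\xi_1,\dots,\xi_{t-1}$ are independent of $(\xi_t,W_t)$.
- The bit $\xi_t$ is independent of $W_t^-$.

**The flooded stream.** Fix a person $t$ and a set $A\subseteq[U]$ with $|A|\le\ell$. The flooded stream agrees with the random stream outside block $t$. At *every* step of block $t$, person $t$ takes a fresh uniformly random action from $A\cup\{\bot\}$. Row $t$ of $X$ is not used.

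Let $\tilde Z^-$ and $\tilde Z$ be the states just before and just after step $k_t$ of this block, paired with $k$. Put $\tilde W=(\tilde Z,X_{<x})$ and $\tilde W^-=(\tilde Z^-,X_{<x})$. The two streams are always neighboring and respect the cap, so
$$(Z_t,X)\approx_{\varepsilon,\delta}(\tilde Z,X)\qquad\text{and}\qquad(Z_t^-,X)\approx_{\varepsilon,\delta}(\tilde Z^-,X).\tag{5}$$

**Lemma A.2 (Consequences of Privacy).** *Let $V$ be any of $W_t,W_t^-,\tilde W,\tilde W^-$, and let $\chi$ take values in $[0,B]$. For all $r\in[T]$, $b\in\{0,1\}$, and $s<t$,*
$$\mathbb E[\chi(V)\mid\xi_r=b]\le e^\varepsilon\,\mathbb E\chi(V)+B\delta,\tag{6}$$
$$\mathbb E[M_{s,t}^2\,\chi(V)]\lesssim v_{s,t}\,\mathbb E\chi(V)+T^2B\delta.\tag{7}$$

*Proof.* Flipping $\xi_r$ affects only the record of person $r$, and it leaves $k$ and $X_{<x}$ unchanged. So the laws of $V$ given $\xi_r=0$ and given $\xi_r=1$ are $(\varepsilon,\delta)$-indistinguishable. This remains true after conditioning on another bit $\xi_{r'}$. Now (6) follows from (2).

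For (7), expand the square. A diagonal term satisfies $\mathbb E[\zeta_r^2\chi]\le q\max_b\mathbb E[\chi\mid\xi_r=b]$. For $r\ne r'$, let $\chi_{bb'}=\mathbb E[\chi\mid\xi_r=b,\xi_{r'}=b']$. Then
$$|\mathbb E[\zeta_r\zeta_{r'}\chi]|\le q^2\sum_{b'}|\chi_{1b'}-\chi_{0b'}|\le q^2\sum_{b'}\big((e^\varepsilon-1)\,\mathbb E[\chi\mid\xi_{r'}=b']+B\delta\big).$$
By (6), the total is $\lesssim(v_{s,t}+\varepsilon v_{s,t}^2)\,\mathbb E\chi+T^2B\delta$. Finally, $\varepsilon v_{s,t}\le\varepsilon\Lambda\le1+4\varepsilon$. ∎

The next lemma is the only place where we use privacy for a person with many records.

**Lemma A.3 (All Items Share One Budget).** *There are numbers $\iota_{x,t}\ge n^{-3}$ such that, for every $t$,*
$$\sum_x\iota_{x,t}\lesssim\varepsilon^2(1+U/\ell),$$
*and, for all $x$, all $s<t$, and $b\in\{0,1\}$,*
$$\mathbb E\big[(\mu_{s,t}-\mu_{s,t}^-)^2\mid\xi_t=b\big]\lesssim v_{s,t}\,\iota_{x,t}.$$

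*Proof.* Fix $t$. Partition $[U]$ into at most $1+U/\ell$ groups of size at most $\ell$. Fix a group $A$ and its flooded stream.

**The budget.** Let $H_x(w)$ be the squared Hellinger distance between the conditional laws of column $x$ given $W_t=w$ and given $\tilde W=w$. On a null event, take the conditional law to be the unconditional one. Define $H_x^-$ in the same way from $W_t^-$ and $\tilde W^-$. For $x\in A$, set
$$\iota_{x,t}=\mathbb EH_x(W_t)+\mathbb EH_x^-(W_t^-)+n^{-3}.$$
By (5) and Lemma A.1, $\sum_{x\in A}\iota_{x,t}\lesssim\varepsilon^2+U\delta+n^{-2}\lesssim\varepsilon^2$. Summing over the groups gives the first claim.

**Real and flooded posteriors are close.** Fix $x\in A$ and $s<t$, and write $M=M_{s,t}$ and $v=v_{s,t}$. Let $f(w)=\mathbb E[M\mid W_t=w]$ and $\tilde f(w)=\mathbb E[M\mid\tilde W=w]$. Define $f^-$ and $\tilde f^-$ similarly. By (3),
$$(f-\tilde f)^2(w)\le2H_x(w)\,\mathbb E[M^2\mid W_t=w]+2H_x(w)\,\mathbb E[M^2\mid\tilde W=w].$$
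Take the expectation at $w=W_t$. By (7), the first term contributes $\lesssim v\,\mathbb EH_x(W_t)+T^2\delta$. The second obeys the same bound: pass from $W_t$ to $\tilde W$ by (5), apply (7), and pass back. Since $T^2\delta\le vn^{-3}$, inequality (6) now gives
$$\mathbb E[(f-\tilde f)^2(W_t)\mid\xi_t=b]\lesssim v\,\iota_{x,t}.\tag{8}$$
The same argument gives the same bound for $(f^--\tilde f^-)^2(W_t^-)$.

**Flooded posteriors hardly move.** Let $\Delta=\tilde f(W_t)-\tilde f^-(W_t^-)$. We show that
$$\mathbb E[\Delta^2\mid\xi_t=b]\lesssim vn^{-3}.\tag{9}$$

For $0\le j\le R$, let $Y_j$ be the conditional mean of $M$ given $X_{<x}$, the offsets other than $k_t$, and the flooded state after $j$ steps of block $t$. Each of these states is obtained from the previous one using fresh randomness. So $(Y_j)$ is a reverse martingale, and $\sum_j\mathbb E(Y_j-Y_{j-1})^2\le v$. The offset $k_t$ is uniform and independent of all these variables. Hence
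$$\mathbb E\big(\tilde f(\tilde W)-\tilde f^-(\tilde W^-)\big)^2=\mathbb E(Y_{k_t}-Y_{k_t-1})^2\le v/R.$$

For an action $a$, let $D_a(w)$ be the mean of $(\tilde f(w')-\tilde f^-(w))^2$, where $w'$ is obtained from $w$ by the update for action $a$ at step $k_t$ of block $t$. The flood's action at that step is uniform and independent of $\tilde W^-$. Therefore
$$\sum_{a\in A\cup\{\bot\}}\mathbb ED_a(\tilde W^-)\le(n+1)v/R.$$
Using the independence of $W_t^-$ and $\xi_t$, and then (5), we get
$$\mathbb E\big[\Delta^2\,\mathbf 1\{a_t\in A\cup\{\bot\}\}\mid\xi_t=b\big]\le\sum_{a\in A\cup\{\bot\}}\mathbb ED_a(W_t^-)\lesssim\frac{nv}{R}+nT^2\delta\lesssim vn^{-3}.$$

It remains to treat the event that $a_t$ is an item $x'\notin A$. This is impossible given $\xi_t=1$, and it has probability at most $U\Lambda/T\le n^{-3}$ given $\xi_t=0$. The function $\tilde f$ does not depend on row $t$ of $X_{<x}$, because the flooded stream does not use that row. Given $a_t=x'$, the pair consisting of $Z_t$ and the other rows is $(\varepsilon,\delta)$-indistinguishable from the pair consisting of $\tilde Z$ and the other rows. Thus
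$$\mathbb E[\tilde f(W_t)^2\mid a_t=x']\le e^\varepsilon\,\mathbb E\tilde f(\tilde W)^2+T^2\delta\lesssim v.$$
The same holds for $\tilde f^-(W_t^-)$. This proves (9).

Finally, $\mu_{s,t}-\mu_{s,t}^-=(f-\tilde f)(W_t)+\Delta-(f^--\tilde f^-)(W_t^-)$. So the second claim follows from (8) and (9). ∎

For an item $x$, define $\Gamma_{s,t}=q\sum_{r=s+1}^t\sqrt{\iota_{x,r}}$. This quantity is additive over adjacent intervals. The lower bounds on $q$ and $\iota_{x,r}$ give
$$T^2\sqrt\delta\le n^{-15}\le q\sqrt{q\,\iota_{x,r}},\tag{10}$$
which lets us absorb the remaining terms involving $\delta$.

**Lemma A.4 (Fourth Moment).** *For all $s<t$, we have $\|\mu_{s,t}\|_4^2\lesssim\sqrt{v_{s,t}}\;\Gamma_{s,t}$.*

*Proof.* Write $\mu_r=\mu_{s,r}$ and $\mu_r^-=\mu^-_{s,r}$, with $\mu_s=0$. Let $B=\max_{s<r\le t}\|\mu_r\|_4^2$. The Markov property gives $\mu_r^-=\mathbb E[\mu_{r-1}\mid W_r^-]$, so $\|\mu_r^-\|_4\le\|\mu_{r-1}\|_4$. Together with Young's inequality, it also gives
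$$\mathbb E\mu_r^4=\mathbb E[\mu_r^3M_{s,r}]=\mathbb E[\mu_r^3\mu_r^-]+\mathbb E[\mu_r^3\zeta_r]\le\tfrac34\mathbb E\mu_r^4+\tfrac14\mathbb E\mu_{r-1}^4+\mathbb E[\mu_r^3\zeta_r].$$
Since $\mu_r^-$ is independent of $\zeta_r$, this rearranges to
$$\mathbb E\mu_r^4-\mathbb E\mu_{r-1}^4\le4\,\mathbb E\big[(\mu_r^3-(\mu_r^-)^3)\,\zeta_r\big].$$

Apply (4), the inequality $|y^3-z^3|\le\frac32|y-z|(y^2+z^2)$, and Cauchy–Schwarz conditionally on each value of $\xi_r$. Lemma A.3 bounds the factor containing $\mu_r-\mu_r^-$, and (6) bounds the conditional fourth moments. We obtain
$$\mathbb E\mu_r^4-\mathbb E\mu_{r-1}^4\lesssim q\sqrt{v_{s,t}\,\iota_{x,r}}\;(B+T^2\sqrt\delta).$$
Summing up to the index that attains $B$ gives $B^2\lesssim\sqrt{v_{s,t}}\,\Gamma_{s,t}\,(B+T^2\sqrt\delta)$. By (10), $T^2\sqrt\delta\le\sqrt{v_{s,t}}\,\Gamma_{s,t}$, and the claim follows. ∎

**Lemma A.5 (Pairs of Arrivals Are Hidden).** *Let $Q_t=\sum_{r<r'\le t}\zeta_r\zeta_{r'}$ and $\Gamma=\Gamma_{0,T}$. For every $t$,*
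$$\big\|\mathbb E[Q_t\mid W_t]\big\|_2\lesssim\sqrt{\lambda_x}\;\Gamma.$$

*Proof.* Let $\mathcal G_r$ be the $\sigma$-field generated by $W_r,\dots,W_T$. For functions of $\xi_1,\dots,\xi_r$, conditioning on $\mathcal G_r$ is the same as conditioning on $W_r$. Put
$$\eta_r=\mathbb E[\zeta_r\mid W_r]=\mu_{r-1,r},\qquad S_r=\eta_1+\dots+\eta_r.$$
By the tower property, $\mu_{0,r}=\mathbb E[S_r\mid\mathcal G_r]$.

**Reduction to $S_t$.** Let $\rho_r=\mathbb E[(\mu_{0,r}-\mu_{0,r}^-)\zeta_r\mid W_r]$, and put $M_{0,0}=0$. By the Markov property,
$$\mathbb E[M_{0,r-1}\zeta_r\mid\mathcal G_r]=\mathbb E[\mu_{0,r}^-\zeta_r\mid W_r]=\mu_{0,r}\eta_r-\rho_r=\mathbb E[S_r\eta_r\mid\mathcal G_r]-\rho_r.$$
Sum over $r\le t$ and condition on $\mathcal G_t$. Since $Q_t=\sum_rM_{0,r-1}\zeta_r$ and $2\sum_rS_r\eta_r=S_t^2+\sum_r\eta_r^2$, we get
$$\big\|\mathbb E[Q_t\mid W_t]\big\|_2\le\|S_t\|_4^2+\sum_{r\le t}\|\eta_r\|_4^2+\sum_{r\le t}\|\rho_r\|_2.\tag{11}$$

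The middle term is $\lesssim\sqrt q\,\Gamma$ by Lemma A.4. For the last term, (4), Cauchy–Schwarz, Lemma A.3, and (6) give
$$\|\rho_r\|_2^2=\mathbb E[\rho_r(\mu_{0,r}-\mu^-_{0,r})\zeta_r]\lesssim q\sqrt{\lambda_x\iota_{x,r}}\;(\|\rho_r\|_2+T\sqrt\delta).$$
By (10), $\|\rho_r\|_2\lesssim q\sqrt{\lambda_x\iota_{x,r}}$. So the last term is $\lesssim\sqrt{\lambda_x}\,\Gamma$.

**Chaining.** For $0\le j\le J=\lceil\log_2t\rceil$, cut $(0,t]$ at the multiples of $2^j$. Let $S^{(j)}$ be the sum of $\mu_{a,b}$ over the resulting pieces $(a,b]$. Then $S^{(0)}=S_t$ and $S^{(J)}=\mu_{0,t}$.

A piece $(a,d]$ of level $j+1$ that splits into $(a,b]$ and $(b,d]$ contributes
$$\mu_{a,b}+\mu_{b,d}-\mu_{a,d}=\mu_{a,b}-\mathbb E[\mu_{a,b}\mid\mathcal G_d]$$
to $S^{(j)}-S^{(j+1)}$. A piece that does not split contributes zero. Each contribution is $\mathcal G_a$-measurable and has mean zero given $\mathcal G_d$. Read from right to left, the contributions are therefore martingale differences. Lemmas 3.4 and A.4 give
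$$\|S^{(j)}-S^{(j+1)}\|_4^2\lesssim\sum_{(a,b]\text{ of level }j}\|\mu_{a,b}\|_4^2\lesssim\sqrt{q2^j}\;\Gamma.$$
Also $\|S^{(J)}\|_4^2\lesssim\sqrt{\lambda_x}\,\Gamma$. Taking square roots and summing the geometric series gives $\|S_t\|_4\lesssim\lambda_x^{1/4}\,\Gamma^{1/2}$. Substituting this into (11) completes the proof. ∎

**Lemma A.6 (Third Derivatives).** *Let $\phi\in[0,1]$ be a function of the final state. Then $G(\lambda)=\mathbb E\phi$ is a polynomial, and for all $\lambda\in[1/n,\Lambda]^U$,*
$$\sum_x\lambda_x|\partial_x^3G(\lambda)|\lesssim\varepsilon\sqrt{1+U/\ell}.$$

*Proof.* We now show the item $x$ in the notation. The mean of $\phi$ is multi-affine in the $TU$ Bernoulli parameters. By (4), differentiating in the parameter of $X_{t,x}$ inserts the factor $\zeta_{x,t}/(q_x(1-q_x))$. Hence
$$\lambda_x\partial_x^3G=\frac6{\lambda_x^2(1-q_x)^3}\sum_t\mathbb E[\phi\,Q_{x,t-1}\,\zeta_{x,t}].$$

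Given $Z_{t-1}$, the first $t-1$ rows of $X$ are independent of $(\zeta_{x,t},\phi)$. So we may replace $Q_{x,t-1}$ by $Y_{x,t}=\mathbb E[Q_{x,t-1}\mid Z_{t-1}]$. Let $\bar\iota_x=\frac1T\sum_t\iota_{x,t}$. Jensen's inequality, Lemma A.5, and Cauchy–Schwarz give $\|Y_{x,t}\|_2^2\lesssim\lambda_x^3\,\bar\iota_x$.

For suitable numbers $c_x$ with $|c_x|\le48/\lambda_x^2$, we therefore have
$$\sum_x\lambda_x|\partial_x^3G|=\mathbb E\Big[\phi\sum_{x,t}c_xY_{x,t}\zeta_{x,t}\Big].$$
The variables $Y_{x,t}\zeta_{x,t}$ are pairwise orthogonal. Indeed, if $(x',t')\ne(x,t)$ and $t'\le t$, then $\zeta_{x,t}$ is independent of $(Y_{x,t},Y_{x',t'},\zeta_{x',t'})$. So the square of the right side is at most
$$\sum_{x,t}c_x^2\,q_x\|Y_{x,t}\|_2^2\lesssim\sum_x\bar\iota_x\lesssim\varepsilon^2(1+U/\ell).\qquad∎$$

**Lemma A.7 (Moment Matching).** *Let $\pi_0,\pi_1$ be distributions on an interval $I\subseteq[1/n,\Lambda]$ with the same mean $\bar y$ and the same second moment. For $\omega\in(0,1)$ and $\theta\in[0,1]$, let*
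$$\nu_\theta=(1-\omega)\big((1-\theta)\pi_0+\theta\pi_1\big)+\omega\,\mathrm{Unif}(I).$$
*Let $P_\theta$ be the law of the final state when the rates are drawn independently from $\nu_\theta$. Then*
$$d_{\mathrm{TV}}(P_0,P_\theta)\lesssim\theta\cdot\frac{\bar y\,|I|}\omega\cdot\varepsilon\sqrt{1+U/\ell}.$$

*Proof.* By Taylor's theorem, every polynomial $p$ satisfies
$$\int p\,d(\pi_1-\pi_0)=\int_I\kappa(y)\,p'''(y)\,dy,\qquad\text{where }\kappa(y)=\tfrac12\int(z-y)_+^2\,d(\pi_1-\pi_0)(z).$$
The function $\kappa$ vanishes at the left endpoint of $I$, and $|\kappa'|\le\bar y$. Thus $|\kappa(y)|\le\bar y\,y$. Moreover, Lebesgue measure on $I$ is at most $(|I|/\omega)\,\nu_\theta$.

Let $\Phi(\theta)=\int G\,d\nu_\theta^{\otimes U}$. Differentiating the product measure one coordinate at a time gives
$$|\Phi'(\theta)|\le\frac{\bar y\,|I|}\omega\int\sum_x\lambda_x|\partial_x^3G(\lambda)|\;d\nu_\theta^{\otimes U}(\lambda).$$
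Apply Lemma A.6, integrate in $\theta$, and take the supremum over $\phi$. ∎

In all three lower bounds we take $U=\lfloor n/8\rfloor$, and $\nu_\theta$ has mean at most 4 and support independent of $n$. The probability that some row of $X$ has two ones is at most $T(n^2/T)^2=1/n$. By Chebyshev's inequality, $X$ has at most $n$ ones with probability $1-o(1)$. So with probability $1-o(1)$, the stream is $n$-simple and each $n_x$ equals the sum of column $x$. We write $[y]$ for the point mass at $y$.

### Proof of Theorem 1.1

**Lower bound:** We may assume $\varepsilon\ge1/n$, since raising $\varepsilon$ to $1/n$ does not change the claimed bound. Take $I=[1,4]$, $\omega=\frac12$, and
$$\pi_0=\tfrac14[1]+\tfrac34[3],\qquad\pi_1=\tfrac34[2]+\tfrac14[4].$$
Both have mean $5/2$ and second moment 7.

Let $\theta=c_1\min\{1,\sqrt{\ell/n}/\varepsilon\}$. Then $\theta\varepsilon\sqrt{1+U/\ell}\le2c_1$. By Lemma A.7, we can choose the constant $c_1$ so that $d_{\mathrm{TV}}(P_0,P_\theta)\le0.1$.

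Under $\nu_\theta$, the number of nonzero columns is binomial with parameters $U$ and $p_0+\theta\gamma$, where $p_0$ and $\gamma$ do not depend on $\theta$. As $n\to\infty$,
$$\gamma\to\tfrac12\int(1-e^{-y})\,d(\pi_1-\pi_0)=\tfrac18e^{-1}(1-e^{-1})^3>0.01.$$
So the means under $\nu_0$ and $\nu_\theta$ differ by
$$E:=\theta\gamma U\ge\frac{c_1}{1000}\min\{n,\sqrt{n\ell}/\varepsilon\}.$$
If $n$ and $\ell/\varepsilon^2$ exceed a large constant, then $E\ge8\sqrt U$. By Hoeffding's inequality, under either distribution and with probability at least $0.99$, the stream is $n$-simple and $\mathrm{DC}$ is within $E/4$ of the corresponding mean.

Suppose that the sketch has error less than $E/4$ with probability at least $2/3$ on every $n$-simple stream. Then its estimate exceeds the midpoint of the two means with probability at least $0.66$ under $P_\theta$ and at most $0.34$ under $P_0$. This contradicts $d_{\mathrm{TV}}(P_0,P_\theta)\le0.1$.

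**Upper bound:** If $\ell=\infty$, output 0. Otherwise we apply the sketch of [DNPRY10] to hashed items. Draw a random $h:[N]\to[n]$ and uniform signs $z_1,\dots,z_n$. On record $(i,x)$, redraw $z_{h(x)}$ as a sign with mean $\beta=c\varepsilon/\sqrt{\ell\log(1/\delta)}$.

Given $h$, the signs are independent. On neighboring streams at most $2\ell$ of their laws differ, and each such pair of laws is $(2\beta,0)$-indistinguishable. For small $c$, privacy follows from Lemma 3.3.

Let $\psi(d)=n(1-(1-1/n)^d)$. The number of redrawn positions has mean $\psi(\mathrm{DC})$ and variance at most $n$. Hence $\beta^{-1}\sum_jz_j$ has mean $\psi(\mathrm{DC})$ and variance at most $2n/\beta^2$. Output the $d\in[0,n]$ for which $\psi(d)$ is nearest to this value. The error is always at most $n$. Since $\psi'\ge1/4$ on $[0,n]$, it is $O(\sqrt n/\beta)$ with probability at least $2/3$. ∎

### Proof of Theorem 1.2

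**Lower bound:** Let $L=c_2/\sqrt\varepsilon$, where $c_2\le\frac12$ is a small constant. We may assume $L\ge8$. Put $a=\omega=1/L$ and $I=[a,a+2L]$. For large $n$ we have $I\subseteq[1/n,\Lambda]$. Define
$$\pi_0=\frac{L-1}{L+1}[a]+\frac2{L+1}[a+L],\qquad\pi_1=\frac{2L^2\,[a+1]+(L-1)\,[a+2L]}{(2L-1)(L+1)}.$$
Under both distributions, $y-a$ has mean $2L/(L+1)$ and second moment $2L^2/(L+1)$. In particular $\bar y\le2$, and $\nu_\theta$ has mean less than 4. Lemma A.7 gives $d_{\mathrm{TV}}(P_0,P_1)\lesssim4L^2\varepsilon=4c_2^2$, so the distance is at most $0.1$ for small $c_2$.

Under $\nu_0$, a column is nonzero with probability at most $a+\frac2{L+1}+\omega\le4/L$. Under $\nu_1$, this probability is at least $(1-\omega)(1-1/e)>0.55$. So with probability $1-o(1)$, we have $\mathrm{DC}\le5U/L\le C\sqrt\varepsilon\,n$ in the first case and $\mathrm{DC}\ge U/2\ge n/20$ in the second. A successful test would give $d_{\mathrm{TV}}(P_0,P_1)\ge1/3-o(1)$, a contradiction.

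**Upper bound:** Let $B=\lceil640/\varepsilon^2\rceil$ and $\beta=\varepsilon/2$. Hash the people with a random $h:[N]\to[B]$. Mark each pair $(j,x)\in[B]\times[N]$ independently with probability $p=1/(40F)$. Start with uniform signs $z_1,\dots,z_B$. On record $(i,x)$, if $(h(i),x)$ is marked, redraw $z_{h(i)}$ with mean $\beta$.

Given $h$ and the marks, one person affects the law of only one sign. The probabilities change by a factor of at most $1/(1-\beta)\le e^\varepsilon$, which proves privacy.

If $\mathrm{DC}\le F$, each sign is redrawn with probability at most $pF=1/40$. Now suppose that the stream is simple and $\mathrm{DC}\ge160BF$. Choose one record for each item. These records have distinct people and distinct items, so a given sign is never redrawn with probability at most $(1-p/B)^{160BF}<1/40$.

By Markov's inequality, with probability at least $0.9$ the redrawn fraction is at most $1/4$ in the first case and at least $3/4$ in the second. The statistic $(\beta B)^{-1}\sum_jz_j$ estimates this fraction without bias and with variance at most $1/160$. Comparing it with $1/2$ is correct with probability at least $0.8$. ∎

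### Proof of Theorem 1.3

**Lower bound:** Let $\psi(y)=e^{-y}\sum_jg(j)y^j/j!$, which is an entire function. Suppose that $\psi'''=0$ on $[1,2]$. Then $\psi(y)=c_0+c_1y+c_2y^2$ everywhere. Comparing power series gives $g(j)=c_0+c_1j+c_2j(j-1)$ with $c_0=g(0)=0$, which is the excluded case.

Hence there are $y$ and $d>0$ with $[y,y+3d]\subseteq[1,2]$ such that the third difference of $\psi$ at $y$ with step $d$ is nonzero. Take $I=[1,2]$, $\omega=\frac12$, and
$$\pi_0=\tfrac14[y]+\tfrac34[y+2d],\qquad\pi_1=\tfrac34[y+d]+\tfrac14[y+3d].$$
Their first two moments agree, but $\int\psi\,d\pi_0\ne\int\psi\,d\pi_1$. By Lemma A.7, some $\theta>0$ depending only on $\varepsilon$ gives $d_{\mathrm{TV}}(P_0,P_\theta)\le0.1$ for all large $n$.

The column sums are independent and identically distributed. They converge in law to a Poisson mixture, and each of their moments is bounded uniformly in $n$. Since $g$ has polynomial growth, $F_g/U$ converges in probability to $\int\psi\,d\nu_0$ under $\nu_0$ and to $\int\psi\,d\nu_\theta$ under $\nu_\theta$. These limits differ. For small enough $\alpha$, an estimate within $\alpha(n+F_g)$ would therefore identify the distribution with probability $2/3-o(1)$. This is a contradiction.

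**Privacy of Algorithm 1:** Fix a person $i$ and a time. Condition on $h$, $s$, and all the signs drawn for other people. Their current rows and coins are then the same on two streams that differ in person $i$.

The current pair $(b_i,\tau_i)$ consists of $m+1$ independent signs. At most one of them, the one holding the initial coin, is biased. So each value of the pair has probability in $2^{-m-1}[1-\beta,1+\beta]$, whatever person $i$'s records are.

Now condition also on all the signs drawn for person $i$. The law of $o$ depends on them only through the initial row $b_i$. Two rows differ by at most $2m$ in $\ell_1$ norm. So the conditional probability of a given value of $o$ lies in $[p_o,e^{\varepsilon/2}p_o]$, for a number $p_o$ that does not depend on person $i$'s signs or records.

The joint probability of $(b_i,\tau_i,o)$ therefore changes between the two streams by a factor of at most $e^{\varepsilon/2}(1+\beta)/(1-\beta)=e^\varepsilon$.

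**Upper bound:** Constants in this part may depend on $\varepsilon$ and $g$. Run two independent copies of Algorithm 1, each with parameter $\varepsilon/2$. On a simple stream, each outputs a vector of the form
$$y_j=z_j+\sum_{x:\,h(x)=j}s(x)\,w_x,\qquad w_x=\sum_{i\text{ holds }x}\big(\tau_i-s(x)\,b_{i,h(x)}\big),$$
where $\tau_i$ and $b_i$ denote initial values. The $w_x$ are independent of each other and of $(h,s)$. Each is a sum of $n_x$ independent bounded terms with mean $\beta$ and second moment 2.

In the first copy, use $m=1$ and $s\equiv1$. The privacy proof holds for every fixed $s$. Then $\hat F_1=y/\beta$ is within $O(\sqrt n)$ of $F_1$ with probability $0.9$.

In the second copy, use $m=\lceil n^{1/4}\rceil$. Writing $\|\cdot\|$ for the Euclidean norm, we have
$$\mathbb E\|w\|^2=\beta^2F_2+(2-\beta^2)F_1,\qquad\operatorname{Var}\|w\|^2=O\Big(\sum_xn_x^3\Big)=O(F_2^{3/2}).$$
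Given $w$, the variable $\|y-z\|^2$ has mean $\|w\|^2$ and variance at most $2\|w\|^4/m$ [AMS99, CCF02]. Also $\mathbb E\|z\|^2=O(m^3)$. By the inequalities of Chebyshev and Markov, with probability $0.9$,
$$\big|\,\|y\|^2-\mathbb E\|w\|^2\big|=O\Big(F_2^{3/4}+\frac{F_2}{\sqrt m}+\sqrt{F_2m^3}+m^3\Big)=O(n^{-1/8})\,(n+F_2).$$
So $\hat F_2=(\|y\|^2-(2-\beta^2)\hat F_1)/\beta^2$ has error of the same order.

For $g(j)=aj+bj^2$, output $a\hat F_1+b\hat F_2$. Since $g\ge0$, we have $b\ge0$ and $bF_2\le F_g+|a|n$. The error is thus $O(n^{-1/8})(n+F_g)$ with probability at least $0.8$. ∎

## B Counting With a Secret State

The lower bounds come from exposing the state, rather than from streaming. If only the output must be private, then sampling can be combined with a variant of the greedy matching in [KS23].

**Proposition B.1.** *Let $\alpha\in(0,1)$ and $\varepsilon>0$. There is a one-pass algorithm using $O(\alpha^{-2}+(\alpha\varepsilon)^{-1})$ words whose output is $\varepsilon$-DP with no cap. On each $n$-simple stream, its error is $O(\alpha n+1/\varepsilon)$ with probability at least $2/3$.*

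*Proof.* Let $K=\lceil\alpha^{-2}+(\alpha\varepsilon)^{-1}\rceil$ and $p=\min\{1,K/n\}$. Sample the items pairwise independently with probability $p$. Add a record to a matching if its item is sampled and both its person and its item are unmatched. Stop when the matching has size $10K$. Output $(S+\mathrm{Lap}(1/\varepsilon))/p$, where $S$ is the final size.

**Privacy:** Fix the sample and ignore the stopping rule, which only truncates $S$. Compare a run of final size $S$ with the run of final size $S'$ in which person $i$ is blanked. Call a vertex closed if it is matched, and regard $i$ as closed from the start in the second run.

The two closed sets always differ in exactly one vertex. Indeed, if a record is accepted in only one run, then one of its endpoints is that vertex, and afterwards the sets differ only in the other endpoint. Hence $2S=2S'+1\pm1$, so $S-S'\in\{0,1\}$. Neighboring streams have the same blanked stream, so $S$ has sensitivity 1.

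**Accuracy:** On a simple stream, the untruncated $S$ is the number of sampled distinct items. It exceeds $10K$ with probability at most $0.1$. The variable $S/p$ has mean $\mathrm{DC}$ and variance at most $n(1-p)/p\le\alpha^2n^2$. The added noise has scale $1/(p\varepsilon)\le\alpha n+1/\varepsilon$. Chebyshev's inequality completes the proof. ∎
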